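\documentclass[12pt]{article}
\usepackage[a4paper,margin=2cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage{hyperref}

\newcommand{\FF}{\mathbb{F}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\swe}{\mathrm{swe}}
\newcommand{\iwe}{\mathrm{iwe}}
\newcommand{\GL}{\mathrm{GL}}
\newcommand{\im}{\operatorname{im}}
\newcommand{\av}{\mathbf{a}}
\newcommand{\cv}{\mathbf{c}}
\newcommand{\ev}{\mathbf{e}}
\newcommand{\uv}{\mathbf{u}}
\newcommand{\xv}{\mathbf{x}}
\newcommand{\yv}{\mathbf{y}}
\newcommand{\zv}{\mathbf{z}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cQ}{\mathcal{Q}}

\newtheorem{theorem}{Theorem}
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{lem}[theorem]{Lemma}
\newtheorem{cor}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{ex}{Example}
\newtheorem{rem}{Remark}

\title{The number of variables in a MacWilliams identity\\ for codeword tuples}
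\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider homogeneous enumerators that assign a monomial or zero to each coordinate of a tuple of codewords. Over a finite commutative Frobenius ring, we find the least number of variables with which such an enumerator can determine the $\lambda$-tuple symmetrized weight enumerator of the dual code, for linear codes of all lengths. It is the number of ideals with at most $\lambda$ generators. The lower bound applies to every finite family of such enumerators, with arbitrary tuple sizes, and makes no assumption on the form of the identity. In this sense, Tang's identity over principal ideal rings is optimal. For general Frobenius rings with $t$ nonzero principal ideals, the worst-case number of variables has order $t^\lambda$ for fixed $\lambda$, and order $t^{(\log_2 t)/4}$ for unrestricted $\lambda$.
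\end{abstract}

\section{Introduction}

The identity of MacWilliams \cite{MacW} computes the Hamming weight enumerator of a dual code by a linear substitution in two variables. Over a finite commutative Frobenius ring $R$ with $t$ nonzero principal ideals, Wood \cite{Wood99} obtained a corresponding identity for the symmetrized weight enumerator, which has $t+1$ variables. Tang \cite{Tang} recently factored the matrix of this identity as $\mathbf{QDA}^{-1}$, where the three factors record the orthogonality, the sizes and the inclusions of the principal ideals. Tang also proved that, if $R$ is a principal ideal ring, then $\mathbf{QD}^\lambda\mathbf{A}^{-1}$ transforms the symmetrized weight enumerator $\swe^{[\lambda]}$ of $\lambda$-tuples of codewords; see \cite{BSW,Shiromoto} for the Hamming case. For these rings, $t+1$ variables therefore serve for tuples of every size. The same formula fails over $\FF_2[u,v]/\langle u^2,v^2\rangle$ \cite[Remark 6]{Tang}. This leaves two questions. Could another formula, or another enumerator with about as many variables, work over all Frobenius rings? And could fewer variables suffice over principal ideal rings?

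We answer both questions for \emph{monomial enumerators}, a class that contains the Hamming, Lee, Euclidean, symmetrized and complete weight enumerators and their versions for tuples. Let $N_\lambda(R)$ be the number of ideals of $R$ with at most $\lambda$ generators. Take any finite family of monomial enumerators, of any tuple sizes, each in fewer than $N_\lambda(R)$ variables. Theorem~\ref{thm:main} gives arbitrarily many free codes that agree on the whole family, but whose duals have pairwise distinct enumerators $\swe^{[\lambda]}$. Thus no identity, linear or otherwise, can recover the latter from the family. Since one enumerator in $N_\lambda(R)$ variables does suffice, the bound is exact. For $\lambda\geq2$, it equals $t+1$ only for principal ideal rings. When $\lambda$ is unrestricted, no polynomial in $t$ bounds it; see Theorem~\ref{thm:growth}.

The sufficiency of $N_\lambda(R)$ variables is essentially known. It follows from the MacWilliams identity for partitions \cite{BGO,GL} and the result of Xu, Kan and Han \cite[Proposition 3.1 and Theorem 3.1]{XKH25} that partitions by rank support are reflexive. Our contribution is the lower bound, and the closest earlier results are of two kinds. First, Abdelghany and Wood \cite{AW} and Wood \cite{Wood23,Wood24,Wood26} constructed, for many weights, codes with equal weight enumerators whose duals have different weight enumerators. Each of these results concerns one two-variable enumerator of single codewords. Second, Xu, Kan and Han \cite[Theorem 2.1]{XKH22} proved a partial converse to the identity for partitions. It treats one partition of the ambient space, and requires a supply of subgroups of equal size whose nonzero elements lie in a single block, as in the case of scalar-invariant partitions over a field. We know of no earlier lower bound that allows several enumerators of arbitrary tuple sizes to be used together.

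Section~\ref{sec:prelim} defines the enumerators and proves the upper bound. In Section~\ref{sec:main}, we encode multisets of lattice points as linear codes and prove the lower bound. The multisets that we encode are the switching components of discrete tomography \cite{HT,Lorentz}. Section~\ref{sec:special} treats principal ideal rings, gives a short explicit pair of codes over every other finite commutative Frobenius ring, and finds the largest possible growth of $N_\lambda(R)$. In Section~\ref{sec:general}, we extend the lower bound to all partitions that have $\{0\}$ as a block.

\section{Preliminaries}\label{sec:prelim}

\subsection{Codes and their duals}

In all that follows, $R$ is a nonzero finite commutative Frobenius ring, that is, a product of finite commutative local rings each of which has a unique minimal ideal. We write $[n]:=\{1,\dots,n\}$. A \emph{linear code} of length $n$ is a submodule $C\subseteq R^n$, and $C^\perp$ is its dual under the standard inner product. An ideal $I$ is a code of length one, and $I^\perp$ is its annihilator.

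\begin{lem}[\cite{Wood99}]\label{lem:Wood}
Every linear code $C\subseteq R^n$ satisfies $|C|\,|C^\perp|=|R|^n$ and $(C^\perp)^\perp=C$.
\end{lem}

For a positive integer $\kappa$, we view a tuple $\cv\in C^\kappa$ as a $\kappa\times n$ matrix whose rows are codewords. Its $\ell$-th column is denoted by $\cv[\ell]\in R^\kappa$.

\subsection{Monomial enumerators}

A \emph{rule} of \emph{order} $\kappa$ in $s\geq1$ variables is a map $\omega\colon R^\kappa\to\ZZ[x_1,\dots,x_s]$ whose nonzero values are monic monomials of a common positive degree. The associated \emph{monomial enumerator} is
\[
W^\omega_C:=\sum_{\cv\in C^\kappa}\ \prod_{\ell=1}^n\omega(\cv[\ell])\,.
\]
Whenever $\omega(\av)\neq0$, we write $\omega(\av)=\xv^{w(\av)}=x_1^{w_1(\av)}\cdots x_s^{w_s(\av)}$. The homogeneous enumerator of any weight on $R$ with nonnegative integer values comes from a rule of order one in two variables. A partition $\cP$ of $R^\kappa$ gives the rule in $|\cP|$ variables that sends each element of a block $P$ to $x_P$. We denote its enumerator by $W_C^\cP$.

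A family $\Omega$ of rules \emph{determines} an invariant of codes if this invariant takes the same value on any two linear codes $C,C'$ of equal length with $W_C^\omega=W_{C'}^\omega$ for all $\omega\in\Omega$.

Let $\cP$ be a partition of $R^\lambda$, and let $1_P$ be the indicator function of a block $P$. We say that $\omega$ \emph{resolves} $\cP$ if $\omega$ has order $\lambda$, has no zero value, and there is a matrix $\sigma\in\GL_\lambda(R)$ such that
\[
1_P\circ\sigma\in\mathrm{span}_\QQ\{w_1,\dots,w_s\}\qquad\text{for all }P\in\cP\,.
\]
In that case $\omega$ determines $W_C^\cP$. Indeed, $\cv\mapsto\sigma\cv$ permutes $C^\lambda$, and the exponents in the term of $W_C^\cP$ given by $\sigma\cv$ are fixed linear combinations of the exponents in the term of $W_C^\omega$ given by $\cv$. The rule of a partition $\cP'$ of $R^\lambda$ resolves $\cP$ exactly when $\sigma\cP'$ refines $\cP$ for some $\sigma\in\GL_\lambda(R)$.

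\subsection{Ideal and symmetrized weight enumerators of tuples}

Let $\lambda$ be a positive integer. For $\av\in R^\lambda$, let $\langle\av\rangle$ be the ideal generated by the entries of $\av$, and put
\[
\cI_\lambda:=\{\langle\av\rangle:\av\in R^\lambda\}\,,\qquad N_\lambda(R):=|\cI_\lambda|\,.
\]
Thus $\cI_1$ is the set of principal ideals, and $N_1(R)=t+1$. Let $\cP_\lambda$ be the partition of $R^\lambda$ into the fibres of $\av\mapsto\langle\av\rangle$. We call
\[
\iwe_C^{[\lambda]}(x_I:I\in\cI_\lambda):=W_C^{\cP_\lambda}=\sum_{\cv\in C^\lambda}\ \prod_{\ell=1}^n x_{\langle\cv[\ell]\rangle}
\]
the \emph{$\lambda$-tuple ideal weight enumerator}, and write $x_0$ for the variable of the zero ideal.

The \emph{$\lambda$-tuple symmetrized weight enumerator} $\swe_C^{[\lambda]}$ is obtained by setting $x_I=0$ for every non-principal ideal $I$. It is a monomial enumerator in $t+1$ variables. For $\lambda=1$ and for principal ideal rings, it equals $\iwe_C^{[\lambda]}$ and is the enumerator of \cite{Tang}. In the remaining cases, it is what the sum over multisets in \cite[Section 5]{Tang} gives. Another natural convention is discussed in Remark~\ref{rem:convention}.

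Define matrices $\mathbf{A},\mathbf{D},\mathbf{Q}$ indexed by $\cI_\lambda$ as follows. The $(I,J)$-entry of $\mathbf{A}$ is $1$ if $I\subseteq J$, that of $\mathbf{Q}$ is $1$ if $IJ=0$, and that of $\mathbf{D}$ is $|J|$ if $I=J$. All other entries are zero. These are Tang's matrices with a larger index set. As noted in the introduction, the next identity follows from \cite{GL,XKH25}. We include a proof along the lines of \cite{Tang}.

\begin{prop}\label{prop:identity}
Every linear code $C$ over $R$ satisfies
\[
\iwe^{[\lambda]}_{C^\perp}(\xv)=\frac1{|C|^\lambda}\,\iwe_C^{[\lambda]}\big(\mathbf{QD}^\lambda\mathbf{A}^{-1}\xv\big)\,.
\]
\end{prop}

\begin{proof}
Let $S$ run over the modules $J_1\times\dots\times J_n$ with $J_1,\dots,J_n\in\cI_\lambda$, and put $y_S:=y_{J_1}\cdots y_{J_n}$. Expanding the products gives
\[
\iwe^{[\lambda]}_{C^\perp}(\mathbf{A}\yv)=\sum_S|C^\perp\cap S|^\lambda\,y_S\,,\qquad
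\iwe^{[\lambda]}_{C}(\mathbf{QD}^\lambda\yv)=\sum_S|S|^\lambda\,|C\cap S^\perp|^\lambda\,y_S\,.
\]
By Lemma~\ref{lem:Wood}, $C^\perp\cap S=(C+S^\perp)^\perp$ has $|S|\,|C\cap S^\perp|/|C|$ elements. The matrix $\mathbf{A}$ is unitriangular in a suitable order, so we may take $\yv=\mathbf{A}^{-1}\xv$.
\end{proof}

Setting the variables of the non-principal ideals equal to zero, we obtain
\begin{equation}\label{eq:dual-swe}
\swe^{[\lambda]}_{C^\perp}=\frac1{|C|^\lambda}\,\iwe_C^{[\lambda]}(L_I:I\in\cI_\lambda)\,,
\qquad\text{where}\quad
L_I:=\sum_{J\in\cI_1}\big(\mathbf{QD}^\lambda\mathbf{A}^{-1}\big)_{IJ}\,x_J\,.
\end{equation}
Since $|C|^\lambda=\iwe_C^{[\lambda]}(1,\dots,1)$, the enumerator $\iwe_C^{[\lambda]}$ determines $\swe_{C^\perp}^{[\lambda]}$.

\begin{lem}\label{lem:forms}
The linear forms $L_I$ with $I\in\cI_\lambda$ are pairwise distinct, and $x_0$ has coefficient $1$ in each of them.
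\end{lem}

\begin{proof}
The $(H,J)$-entry of $\mathbf{A}^{-1}$ vanishes unless $H\subseteq J$, and equals $1$ if $H=J$. Hence the coefficient of $x_J$ in $L_I$ is
\begin{equation}\label{eq:coefficient}
\sum_{H\in\cI_\lambda,\ H\subseteq J\cap I^\perp}|H|^\lambda\,(\mathbf{A}^{-1})_{HJ}\,,
\end{equation}
which is $1$ for $J=0$. Now let $I_1\neq I_2$, so that $I_1^\perp\neq I_2^\perp$ by Lemma~\ref{lem:Wood}. Among the principal ideals contained in exactly one of $I_1^\perp$ and $I_2^\perp$, choose a minimal one, say $J\subseteq I_1^\perp$. Every ideal $H\subsetneq J$ is a sum of principal ideals strictly contained in $J$, so it lies in both annihilators. By (\ref{eq:coefficient}), the coefficients of $x_J$ in $L_{I_1}$ and $L_{I_2}$ differ by $|J|^\lambda$.
\end{proof}

\section{Lower bound on the number of variables}\label{sec:main}

We shall attach a code to each finite multiset $X$ of points in a lattice. A rule in $s$ variables will see only finitely many projections of $X$, each of rank at most $s-1$. The essential point is that this list of projections does not depend on the size of $X$. We can therefore choose different multisets with the same image under every projection on the list.

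Fix $\lambda$, put $V:=R^\lambda$, and consider the lattice
\[
\Lambda:=\Big\{\eta\colon V\to\ZZ\ :\ \sum_{\av\in V}\eta(\av)=0\Big\}\,.
\]
For a function $f$ from $V$ to a rational vector space, write $(\eta,f):=\sum_{\av\in V}\eta(\av)f(\av)$.

Let $X=\{\eta_1,\dots,\eta_r\}$ be a nonempty multiset of elements of $\Lambda$, and let $b>\sum_j\max_\av|\eta_j(\av)|$ be an integer. Let $\mathbf{G}$ be a matrix with $\lambda r$ rows in which each vector $(\av_1,\dots,\av_r)\in V^r$ occurs as a column exactly
\begin{equation}\label{eq:multiplicity}
b+\eta_1(\av_1)+\dots+\eta_r(\av_r)
\end{equation}
times, and let $C(X,b)$ be the code generated by its rows. This code has length $n=b|V|^r$. Every vector occurs as a column, so the code is free of rank $\lambda r$. Up to a permutation of coordinates, it does not depend on the order in which $X$ is listed.

Each $\kappa$-tuple of codewords equals $T\mathbf{G}$ for a unique $R$-linear map $T\colon V^r\to R^\kappa$. Write $T(\av_1,\dots,\av_r)=\sum_jT_j\av_j$, and associate with $T$ the data
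\[
M:=\im T\,,\qquad H_j:=\sum_{i\neq j}\im T_i\,,\qquad n_j:=|M/H_j|\,,\qquad E(T):=\{j\in[r]:n_j>1\}\,.
\]
For a function $f$ from $M$ to a rational vector space, define a function $f_{T,j}$ on $V$ by
\[
f_{T,j}(\av):=\frac1{|H_j|}\sum_{\uv\in H_j}f(T_j\av+\uv)\,.
\]
It is constant on the cosets of $T_j^{-1}(H_j)$. This subgroup has index $n_j$ in $V$, because $M=\im T_j+H_j$.

\begin{lem}\label{lem:columns}
With the notation above, the following statements hold.
\begin{enumerate}[label=\textup{(\alph*)}]
\item $|E(T)|\leq\kappa\log_2|R|$.
\item $1+\sum_{j=1}^r(n_j-1)\leq|M|$. If equality holds, then at most one of $T_1,\dots,T_r$ is nonzero.
\item For every function $f$ from $M$ to a rational vector space,
\[
\sum_{\ell=1}^nf\big((T\mathbf{G})[\ell]\big)=\frac{b|V|^r}{|M|}\sum_{\uv\in M}f(\uv)+|V|^{r-1}\sum_{j\in E(T)}(\eta_j,f_{T,j})\,.
\]
\end{enumerate}
\end{lem}

\begin{proof}
The natural map $M\to\prod_jM/H_j$ sends $T(\av_1,\dots,\av_r)$ to $(T_j\av_j+H_j)_j$, so it is surjective. Therefore
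\[
1+\sum_j(n_j-1)\leq\prod_jn_j\leq|M|\leq|R|^\kappa\,.
\]
This gives (a) and the inequality in (b). The first inequality is strict if two of the $n_j$ exceed $1$. Thus equality in (b) forces $n_j=|M|$ for some $j$. Then $H_j=0$, so $T_i=0$ for all $i\neq j$.

For (c), multiply (\ref{eq:multiplicity}) by $f(\sum_iT_i\av_i)$ and sum over $V^r$. The constant $b$ gives the first term. For fixed $\av_j$, the sum $\sum_{i\neq j}T_i\av_i$ takes each value in $H_j$ equally often, so $\eta_j$ contributes $|V|^{r-1}(\eta_j,f_{T,j})$. If $j\notin E(T)$, then $f_{T,j}$ is constant and this contribution vanishes.
\end{proof}

Let $\omega$ be a rule of order $\kappa$ in $s$ variables. Call $T\colon V^r\to R^\kappa$ \emph{admissible} if $\omega$ has no zero on $\im T$. For admissible $T$ and $B\subseteq E(T)$, define the homomorphism
\[
\psi_{T,B}\colon\Lambda\to\QQ^s\,,\qquad\psi_{T,B}(\eta):=\sum_{j\in B}(\eta,w_{T,j})\,.
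\]
Let $\Psi_\omega$ be the set of all these homomorphisms, for all $r\geq1$. The function $w_{T,j}$ depends only on the linear map $T_j\colon V\to R^\kappa$ and the submodule $H_j\subseteq R^\kappa$, and $|B|$ is bounded by Lemma~\ref{lem:columns}(a). Hence \emph{the set $\Psi_\omega$ is finite}.

\begin{lem}\label{lem:equal}
Let $X$ and $Y$ be multisets of $r$ elements of $\Lambda$. Suppose that $\psi(X)=\psi(Y)$ as multisets for every $\psi\in\Psi_\omega$. Then $W^\omega_{C(X,b)}=W^\omega_{C(Y,b)}$ whenever both codes are defined.
\end{lem}

\begin{proof}
We allow rational exponents and abbreviate $\xv^{|V|^{r-1}\ev}$ to $\yv^\ev$. Every element of $\im T$ is a column of $T\mathbf{G}$, so only admissible maps contribute to the enumerator. By Lemma~\ref{lem:columns}(c),
\begin{equation}\label{eq:expansion}
W^\omega_{C(X,b)}=\sum_{T\text{ admissible}}\xv^{\ev(T)}\prod_{j\in E(T)}\yv^{\psi_{T,\{j\}}(\eta_j)}\,,
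\end{equation}
where $\ev(T)$ depends on $\omega$, $T$ and $b$, but not on $\eta_1,\dots,\eta_r$.

The left-hand side is unchanged when $\eta_1,\dots,\eta_r$ are permuted. We may therefore average the right-hand side over all $r!$ permutations. With $E:=E(T)$, this replaces the product in (\ref{eq:expansion}) by $(r-|E|)!/r!$ times
\[
\sum_{\substack{\iota\colon E\to[r]\\ \text{injective}}}\ \prod_{j\in E}\yv^{\psi_{T,\{j\}}(\eta_{\iota(j)})}
=\sum_{\pi}\ \prod_{B\in\pi}\Big((-1)^{|B|-1}(|B|-1)!\sum_{i=1}^r\yv^{\psi_{T,B}(\eta_i)}\Big)\,.
\]
Here $\pi$ runs over the set partitions of $E$. To see the equality, note that the sum over all maps $\iota$ that are constant on each block of $\pi$ equals $\prod_{B\in\pi}\sum_i\yv^{\psi_{T,B}(\eta_i)}$, and apply M\"obius inversion in the partition lattice. The right-hand side depends on $X$ only through the multisets $\psi_{T,B}(X)$.
\end{proof}

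Now fix a partition $\cP$ of $V$ that has $\{0\}$ as a block, and define the nonzero homomorphism
\[
\rho\colon\Lambda\to\ZZ^\cP\,,\qquad\rho(\eta):=\big((\eta,1_P)\big)_{P\in\cP}\,.
\]
The next lemma shows what a rule must satisfy if one of its projections carries as much information as $\rho$.

\begin{lem}\label{lem:kernel}
Let $\omega$ be a rule of order $\kappa$ in $s$ variables, and suppose that $\psi_{T,B}\in\Psi_\omega$ satisfies $\ker\psi_{T,B}\subseteq\ker\rho$. Then $s\geq|\cP|$. If also $\kappa\leq\lambda$, then $\kappa=\lambda$, exactly one $T_j$ is nonzero, this $T_j$ is invertible, and $\omega$ resolves $\cP$.
\end{lem}

\begin{proof}
Put $F_i:=\sum_{j\in B}(w_i)_{T,j}$ for $i\in[s]$. Any function $V\to\QQ$ orthogonal to $1,F_1,\dots,F_s$ has a positive integer multiple in $\ker\psi_{T,B}$, so it is orthogonal to every $1_P$. Thus
\begin{equation}\label{eq:span}
1_P\in\mathrm{span}_\QQ\{1,F_1,\dots,F_s\}\qquad\text{for all }P\in\cP\,.
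\end{equation}
The nonzero values of $\omega$ have a common degree, so $F_1+\dots+F_s$ is constant. The span in (\ref{eq:span}) therefore has dimension at most $s$, and $s\geq|\cP|$.

Suppose that $\kappa\leq\lambda$. For $j\in B$, let $Z_j$ be the space of functions $V\to\QQ$ that are constant on the cosets of $T_j^{-1}(H_j)$. It has dimension $n_j$ and contains the constants. The space $Z:=\QQ\cdot1+\sum_{j\in B}Z_j$ is invariant under translations of $V$, and it contains $1_{\{0\}}$ by (\ref{eq:span}). Hence $Z$ contains all functions on $V$, and Lemma~\ref{lem:columns}(b) gives
\[
|V|=\dim Z\leq1+\sum_{j\in B}(n_j-1)\leq1+\sum_{j=1}^r(n_j-1)\leq|M|\leq|R|^\kappa\leq|V|\,.
\]
Equality holds throughout. It follows that $\kappa=\lambda$, that $M=V$, that $B\neq\emptyset$, and that exactly one $T_j$ is nonzero. This $T_j$ is onto $V$, so it is invertible. Moreover, $H_j=0$ and $B=E(T)=\{j\}$, so $F_i=w_i\circ T_j$.

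Since $T$ is admissible and surjective, $\omega$ has no zero value, and $w_1+\dots+w_s$ is a nonzero constant. Now (\ref{eq:span}) shows that $\omega$ resolves $\cP$, with $\sigma=T_j^{-1}$.
\end{proof}

\begin{theorem}\label{thm:separation}
Let $\cP$ be a partition of $R^\lambda$ that has $\{0\}$ as a block. Let $\Omega$ be a finite family of rules, each of which satisfies at least one of the following conditions:
\begin{enumerate}[label=\textup{(\alph*)}]
\item it has fewer than $|\cP|$ variables;
\item it has order at most $\lambda$ and does not resolve $\cP$.
\end{enumerate}
Then for every $m\geq1$ there are free linear codes $C_0,\dots,C_m$ of equal length and rank such that $W^\omega_{C_0}=\dots=W^\omega_{C_m}$ for all $\omega\in\Omega$, while $W^\cP_{C_0},\dots,W^\cP_{C_m}$ are pairwise distinct.
\end{theorem}

\begin{proof}
We first construct the multisets, using the classical product formula for switching components; see \cite{HT}. Let $\Psi$ consist of the zero map on $\Lambda$ and all members of the sets $\Psi_\omega$ with $\omega\in\Omega$. This set is finite. By Lemma~\ref{lem:kernel}, and since $\rho\neq0$, for each $\psi\in\Psi$ there is an element $h_\psi\in\Lambda$ with $\psi(h_\psi)=0$ and $\rho(h_\psi)\neq0$. In the group ring $\ZZ[\Lambda]$, with basis elements $\delta_\eta$ for $\eta\in\Lambda$, consider
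\[
\Delta:=\prod_{\psi\in\Psi}(\delta_{h_\psi}-\delta_0)\,.
\]
Each $\psi\in\Psi$ induces a homomorphism of group rings that sends $\Delta$ to zero. In particular, the coefficients of $\Delta$ sum to zero. The homomorphism induced by $\rho$ does not send $\Delta$ to zero, because $\ZZ[\ZZ^\cP]$ is an integral domain. Thus the positive and negative parts of $\Delta$ are nonempty multisets $X^+$ and $X^-$ of equal size such that
\[
\psi(X^+)=\psi(X^-)\quad\text{for all }\psi\in\Psi\,,\qquad\rho(X^+)\neq\rho(X^-)\,.
\]
For $0\leq i\leq m$, let $X_i=\{\eta_{i1},\dots,\eta_{ir}\}$ consist of $i$ copies of $X^+$ and $m-i$ copies of $X^-$. The multisets $\rho(X_i)$ are pairwise distinct, whereas $\psi(X_i)$ is independent of $i$ for every $\psi\in\Psi$. The latter property survives a common translation of all the $X_i$. By Lemma~\ref{lem:equal}, the codes
\[
C_i:=C(K\gamma+X_i,\,b)
\]
therefore have the same enumerator $W^\omega$ for each $\omega\in\Omega$. This holds for every $\gamma\in\Lambda$, every positive integer $K$, and every $b$ for which the codes are defined.

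It remains to choose $\gamma$, $K$ and $b$ so that $\rho(X_i)$ can be read from $W^\cP_{C_i}$. From now on, $\psi_{T,B}$ refers to the rule of $\cP$, for which every $T$ is admissible, and $\Psi_\cP$ is the finite set of these maps. By Lemma~\ref{lem:columns}(c), the term of $W^\cP_{C_i}$ given by $T\colon V^r\to V$ has exponent vector $|V|^{r-1}\ev_i(T)$, where
\begin{equation}\label{eq:scales}
\ev_i(T)=b\,\frac{|V|}{|M|}\big(|P\cap M|\big)_{P\in\cP}+K\,\psi_{T,E(T)}(\gamma)+\sum_{j\in E(T)}\psi_{T,\{j\}}(\eta_{ij})\,.
\end{equation}
Use the maximum norm on $\QQ^\cP$, and let $\beta$ bound the norm of the last sum for all $i$ and $T$. This bound does not involve $\gamma$, $K$ or $b$.

A lattice is not a finite union of subgroups of smaller rank. We can therefore choose $\gamma$ such that $\psi(\gamma)\neq\rho(\gamma)$ for all $\psi\in\Psi_\cP\setminus\{\rho\}$. Next choose $K$, and then $b$, so large that the codes are defined and
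\begin{align*}
K\,\|\psi(\gamma)-\rho(\gamma)\|&>2\beta&&\text{for all }\psi\in\Psi_\cP\setminus\{\rho\}\,,\\
b-K\,\|\psi(\gamma)-\rho(\gamma)\|&>2\beta&&\text{for all }\psi\in\Psi_\cP\,.
\end{align*}
Put $\zv:=b\,(|P|)_{P\in\cP}+K\rho(\gamma)$. We claim that
\begin{equation}\label{eq:window}
\|\ev_i(T)-\zv\|\leq\beta\qquad\text{if and only if}\qquad M=V\ \text{ and }\ \psi_{T,E(T)}=\rho\,.
\end{equation}
If $M\neq V$, then $|V|/|M|\geq2$, and the choice of $b$ shows that the $\{0\}$-coordinate of $\ev_i(T)-\zv$ exceeds $\beta$. If $M=V$ and $\psi_{T,E(T)}\neq\rho$, then $\|\ev_i(T)-\zv\|>\beta$ by the choice of $K$. In the remaining case, $\ev_i(T)-\zv$ is the last sum in (\ref{eq:scales}). This proves (\ref{eq:window}).

By Lemma~\ref{lem:kernel}, applied to the rule of $\cP$, a map $T$ with $\psi_{T,E(T)}=\rho$ has just one nonzero component $T_j$, and $T_j\in\GL_\lambda(R)$. The maps that satisfy the conditions in (\ref{eq:window}) are therefore exactly those whose only nonzero component $T_j$ lies in
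\[
\Sigma:=\{\sigma\in\GL_\lambda(R):(\eta,1_P\circ\sigma)=(\eta,1_P)\text{ for all }\eta\in\Lambda\text{ and }P\in\cP\}\,.
\]
For such a map, $\ev_i(T)=\zv+\rho(\eta_{ij})$. Hence the vectors $\ev_i(T)$ within distance $\beta$ of $\zv$ form $|\Sigma|$ copies of the multiset $\zv+\rho(X_i)$. Since $\Sigma$ contains the identity and the multisets $\rho(X_i)$ are pairwise distinct, so are the polynomials $W^\cP_{C_i}$.
\end{proof}

A difference between two ideal weight enumerators may vanish under the substitution (\ref{eq:dual-swe}), since the $N_\lambda(R)$ forms $L_I$ involve only $t+1$ variables. The following lemma lets us prevent this by repeating coordinates.

\begin{lem}\label{lem:powers}
Let $L_1,\dots,L_p$ be pairwise distinct complex linear forms in which one fixed variable always has coefficient $1$. If $F$ is a nonzero complex polynomial in $p$ variables, then $F(L_1^k,\dots,L_p^k)\neq0$ for all sufficiently large $k$.
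\end{lem}

\begin{proof}
Write $F(L_1^k,\dots,L_p^k)=\sum_\ev\alpha_\ev F_\ev^{\,k}$, where $\ev$ runs over the exponent vectors of $F$, each $\alpha_\ev$ is nonzero, and $F_\ev:=L_1^{e_1}\cdots L_p^{e_p}$. No two of the $L_i$ are proportional. By unique factorization, $F_\ev/F_{\ev'}$ is therefore nonconstant when $\ev\neq\ev'$. By the open mapping theorem, the closed set on which $|F_\ev|=|F_{\ev'}|$ has empty interior. So there is a point at which the numbers $|F_\ev|$ are nonzero and pairwise distinct. At this point, a single term of the sum dominates as $k\to\infty$.
\end{proof}

We can now combine these results.

\begin{theorem}\label{thm:main}
Let $R$ be a finite commutative Frobenius ring, let $\lambda\geq1$, and let $\Omega$ be a finite family of rules over $R$.
\begin{enumerate}[label=\textup{(\roman*)}]
\item Suppose that every member of $\Omega$ has fewer than $N_\lambda(R)$ variables; the orders are arbitrary. Then there are arbitrarily many free linear codes of equal length and rank that have the same enumerator $W^\omega$ for each $\omega\in\Omega$, but whose duals have pairwise distinct enumerators $\swe^{[\lambda]}$.
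\item Suppose that every member of $\Omega$ has order at most $\lambda$; the numbers of variables are arbitrary. Then $\Omega$ determines $\swe^{[\lambda]}_{C^\perp}$ if and only if some member of $\Omega$ resolves $\cP_\lambda$.
\end{enumerate}
In particular, the least number of variables in a monomial enumerator of $C$ that determines $\swe^{[\lambda]}_{C^\perp}$ is exactly $N_\lambda(R)$.
\end{theorem}

\begin{proof}
A rule that resolves $\cP_\lambda$ determines $\iwe_C^{[\lambda]}$, and hence determines $\swe_{C^\perp}^{[\lambda]}$ by (\ref{eq:dual-swe}). This proves one direction of (ii). It also shows that $N_\lambda(R)$ variables suffice.

Now assume the hypothesis of (i), or assume the hypothesis of (ii) and that no member of $\Omega$ resolves $\cP_\lambda$. Let $C_0,\dots,C_m$ be given by Theorem~\ref{thm:separation} for $\cP=\cP_\lambda$. Let $C_{i,k}$ be the code obtained from $C_i$ by writing each coordinate $k$ times. It is free of the same rank, and
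\[
W^\omega_{C_{i,k}}(x_1,\dots,x_s)=W^\omega_{C_i}(x_1^k,\dots,x_s^k)
\]
for every rule $\omega$. Thus $C_{0,k},\dots,C_{m,k}$ still agree on $\Omega$. For $i\neq j$, Equation (\ref{eq:dual-swe}) gives
\[
\swe^{[\lambda]}_{C_{i,k}^\perp}-\swe^{[\lambda]}_{C_{j,k}^\perp}
=\frac1{|C_0|^\lambda}\Big(\iwe^{[\lambda]}_{C_i}-\iwe^{[\lambda]}_{C_j}\Big)\big(L_I^k:I\in\cI_\lambda\big)\,.
\]
By Lemmas~\ref{lem:forms} and \ref{lem:powers}, all these differences are nonzero when $k$ is large.
\end{proof}

\begin{rem}
The family must be finite, and the length must be unrestricted. Indeed, let $P_1,\dots,P_p$ be the blocks of $\cP_\lambda$. The two-variable rule that sends the elements of $P_i$ to $x^{k^p-k^i}y^{k^i}$ determines $\iwe_C^{[\lambda]}$ for all codes of length less than $k$, by expansion in base $k$. A restriction on the values of a rule is also needed, since (\ref{eq:dual-swe}) shows that $t+1$ variables would always suffice if the linear forms $L_I$ were allowed as values. The codes in our proof are very long, and we make no claim that their length is optimal.
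\end{rem}

\begin{rem}\label{rem:convention}
Instead of setting the variables of the non-principal ideals equal to zero, one could replace all of them by one extra variable. The resulting enumerator is a specialization of $\iwe^{[\lambda]}$, and it specializes to $\swe^{[\lambda]}$. Theorem~\ref{thm:main} therefore holds for it as well, with the same number $N_\lambda(R)$. In particular, this enumerator of $C$ determines the same enumerator of $C^\perp$ if and only if $N_\lambda(R)\leq t+2$, in which case it is $\iwe^{[\lambda]}$.
\end{rem}

\section{Special cases and applications}\label{sec:special}

We now examine what Theorem~\ref{thm:main} says about particular classes of rings, and how large the bound can be in terms of $t$.

\subsection{Finite principal ideal rings}

If $\lambda=1$ or $R$ is a principal ideal ring, then $N_\lambda(R)=t+1$ and $\swe^{[\lambda]}=\iwe^{[\lambda]}$. Theorems~\ref{thm:separation} and \ref{thm:main} show that the number of variables in \cite[Theorem 10 and Corollary 19]{Tang} cannot be lowered.

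\begin{cor}\label{cor:optimal}
Suppose that $\lambda=1$ or that $R$ is a principal ideal ring. A finite family of monomial enumerators of $C$, each in at most $t$ variables, determines neither $\swe_C^{[\lambda]}$ nor $\swe_{C^\perp}^{[\lambda]}$.
\end{cor}

\begin{ex}
Over a chain ring of nilpotency index $\nu$, the number of variables needed is $\nu+1$. Over $\ZZ_m$, it is the number of divisors of $m$. For instance, fix any $\kappa$. Then there are arbitrarily many free $\ZZ_4$-codes with pairwise distinct symmetrized weight enumerators that share their Lee weight enumerator, their Euclidean weight enumerator, and their Hamming weight enumerators for tuples of all sizes up to $\kappa$.
\end{ex}

For $\lambda\geq2$, the same number of variables does not suffice over any other ring.

\begin{cor}\label{cor:PIR}
For a finite commutative Frobenius ring $R$ and an integer $\lambda\geq2$, the following are equivalent:
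\begin{enumerate}[label=\textup{(\alph*)}]
\item $R$ is a principal ideal ring;
\item $\swe_C^{[\lambda]}$ determines $\swe_{C^\perp}^{[\lambda]}$;
\item some finite family of rules, each in at most $t+1$ variables, determines $\swe_{C^\perp}^{[\lambda]}$.
\end{enumerate}
\end{cor}

\begin{proof}
Tang's identity, which is Proposition~\ref{prop:identity} for principal ideal rings, shows that (a) implies (b). Clearly (b) implies (c). If (c) holds, then $N_\lambda(R)\leq t+1$ by Theorem~\ref{thm:main}. Every ideal with two generators is then principal, and (a) follows by induction on the number of generators.
\end{proof}

\subsection{Short codes over the remaining rings}

The failure of condition (b) can be seen on one short pair of codes, simultaneously for all $\lambda\geq2$. The construction adapts the exchange of $q$ invertible coordinate maps and one zero map for $q+1$ maps of rank one. This exchange is familiar from counterexamples to the extension theorem \cite{Dyshko,Wood08}.

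\begin{prop}\label{prop:short}
Suppose that $R$ is not a principal ideal ring. Let $\FF_q$ be the residue field of a local factor of $R$ that is not a chain ring. Then there are linear codes $C$ and $C'$ of length $q+2$ over $R$ such that
\[
\swe_C^{[\lambda]}=\swe_{C'}^{[\lambda]}\quad\text{for all }\lambda\geq1\,,\qquad
\swe_{C^\perp}^{[\lambda]}\neq\swe_{(C')^\perp}^{[\lambda]}\quad\text{for all }\lambda\geq2\,.
\]
\end{prop}

\begin{proof}
Let $\mathfrak m$ be the maximal ideal of the local factor. It is not principal, so $|\mathfrak m/\mathfrak m^2|\geq q^2$. Apply Lemma~\ref{lem:Wood} within this factor. The annihilator $S$ of $\mathfrak m$ has $q$ elements and lies in every nonzero ideal of the factor. The annihilator of $\mathfrak m^2$, taken modulo $S$, is an $\FF_q$-space of dimension at least two. Choose an ideal $J\supseteq S$ such that $J/S$ is a two-dimensional subspace of it.

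Let $J_0/S,\dots,J_q/S$ be the one-dimensional subspaces of $J/S$, which we call lines. Every element of $J_i\setminus S$ generates $J_i$. Hence $S,J_0,\dots,J_q$ are principal ideals of $R$, and $J$ is not.

Identify $J/S$ with $\FF_{q^2}$ as an $\FF_q$-space, and let $\theta$ be a primitive element of $\FF_{q^2}$. Let $\phi_i$ be an $\FF_q$-linear endomorphism of $J/S$ whose kernel and image both equal $J_i/S$. Define $C$ and $C'$ to be the full preimages in $J^{q+2}$ of
\[
\{(y,\theta y,\dots,\theta^qy,0):y\in J/S\}\qquad\text{and}\qquad\{(\phi_0y,\dots,\phi_qy,y):y\in J/S\}\,,
\]
respectively. The two codes have the same size. In both displayed sets, a word with $y\neq0$ has one zero entry and one nonzero entry on each line.

Put $e:=q^\lambda$, $z:=x_0+(e-1)x_S$ and $\Pi:=x_{J_0}\cdots x_{J_q}$. A column in $(J/S)^\lambda$ has $e$ lifts. Together they contribute $z$, $e\,x_{J_i}$ or $e\,x_J$, according as the entries of the column span $0$, $J_i/S$ or $J/S$. Among the tuples $(y_1,\dots,y_\lambda)$, one is zero, $(q+1)(e-1)$ span a line, and $(e-1)(e-q)$ span $J/S$. Therefore
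\begin{align*}
\iwe_C^{[\lambda]}&=z^{q+2}+(q+1)(e-1)e^{q+1}z\,\Pi+(e-1)(e-q)\,e^{q+1}z\,x_J^{q+1}\,,\\
\iwe_{C'}^{[\lambda]}&=z^{q+2}+(q+1)(e-1)e^{q+1}z\,\Pi+(e-1)(e-q)\,e^{q+2}x_J\,\Pi\,,
\end{align*}
where the last terms are absent for $\lambda=1$. Setting $x_J=0$ proves the first assertion.

For $\lambda\geq2$, the difference of these polynomials is a nonzero multiple of $x_J(zx_J^q-e\Pi)$. By Lemma~\ref{lem:forms}, $L_J$ does not divide $L_{J_0}\cdots L_{J_q}$. The difference therefore remains nonzero after the substitution (\ref{eq:dual-swe}).
\end{proof}

\begin{ex}
Let $R=\FF_2[u,v]/\langle u^2,v^2\rangle$, the ring of \cite[Example 4]{Tang}. Here $q=2$, $S=\langle uv\rangle$ and $J=\langle u,v\rangle$. The codes $C$ and $C'$ are generated by $uvR^4$ together with the rows of
\[
\begin{pmatrix}u&v&u+v&0\\ v&u+v&u&0\end{pmatrix}
\qquad\text{and}\qquad
\begin{pmatrix}0&v&u+v&u\\ u&0&u+v&v\end{pmatrix},
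\]
respectively. They show that even the whole sequence $\swe_C^{[1]},\swe_C^{[2]},\dots$ does not determine $\swe_{C^\perp}^{[2]}$. The ring has six principal ideals and one non-principal ideal, so exactly seven variables are needed for each $\lambda\geq2$.
\end{ex}

\subsection{The largest number of variables}

In the last example, one extra variable is enough. In general, many more are needed. Put $g_k:=|\GL_k(\FF_2)|=\prod_{i=0}^{k-1}(2^k-2^i)$, with $g_0=1$.

\begin{theorem}\label{thm:growth}
Every finite commutative Frobenius ring $R$ with $t$ nonzero principal ideals satisfies
\begin{equation}\label{eq:growth}
N_\lambda(R)\leq\sum_{k=0}^\lambda\frac{t^k}{g_k}<16\,t^{(\log_2t)/4}\,.
\end{equation}
Conversely, for each $d\geq2$ there is a commutative local Frobenius ring $R_d$ with $2^{d+2}$ elements and $t=2^d+1$ such that
\begin{align*}
N_\lambda(R_d)&=(1+o(1))\,t^\lambda/g_\lambda&&\text{for fixed $\lambda$, as }d\to\infty\,,\\
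N_\lambda(R_d)&\geq\tfrac12\,t^{(\log_2t)/4}&&\text{for all }\lambda\geq d/2\,.
\end{align*}
\end{theorem}

\begin{proof}
Let $I$ be an ideal whose least number of generators is $k\geq1$. Each local component of $I$ needs at most $k$ generators, and some component $I_1$ needs exactly $k$. Let $\mathfrak m$ and $\FF_q$ be the maximal ideal and the residue field of the corresponding factor. By Nakayama's lemma, $I_1/\mathfrak mI_1$ has dimension $k$, and each of its ordered bases lifts to a $k$-tuple that generates $I$. This gives a $k$-tuple of nonzero principal ideals with sum $I$, from which the basis vectors can be recovered up to scalars. The number of such $k$-tuples of ideals is therefore at least
\[
\prod_{i=0}^{k-1}\frac{q^k-q^i}{q-1}=\prod_{i=0}^{k-1}(q^i+\dots+q^{k-1})\geq g_k\,.
\]
There are only $t^k$ tuples in all, so at most $t^k/g_k$ ideals need exactly $k$ generators. This proves the first inequality in (\ref{eq:growth}). For the second, put $\alpha:=\frac12\log_2t$. Since $g_k=2^{k^2}\prod_{i=1}^k(1-2^{-i})>2^{k^2}/4$, we have
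\[
\sum_{k\geq0}\frac{t^k}{g_k}<4\cdot2^{\alpha^2}\sum_{k\in\ZZ}2^{-(k-\alpha)^2}\leq8\cdot2^{\alpha^2}\sum_{i\geq0}2^{-i^2}<16\cdot2^{\alpha^2}=16\,t^{(\log_2t)/4}\,.
\]

Now let $R_d$ be the commutative $\FF_2$-algebra with basis $1,u_1,\dots,u_d,z$, in which $u_i^2=z$ and all other products of two of $u_1,\dots,u_d,z$ vanish. It is local, with maximal ideal $\mathfrak m=\langle u_1,\dots,u_d\rangle$. If $u_i$ has a nonzero coefficient in $a\in\mathfrak m$, then $u_ia=z$. Hence every nonzero ideal contains $z$, and $R_d$ is Frobenius.

The nonzero proper ideals correspond to the subspaces of $\mathfrak m/\langle z\rangle\cong\FF_2^d$. The zero subspace gives the principal ideal $\langle z\rangle$, and a subspace of dimension $k\geq1$ gives an ideal that needs exactly $k$ generators. In terms of Gaussian binomial coefficients,
\[
N_\lambda(R_d)=2+\sum_{k=0}^{\min(\lambda,d)}\binom dk_{\!2}\,,\qquad\binom dk_{\!2}=\frac1{g_k}\prod_{i=0}^{k-1}(2^d-2^i)\,.
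\]
This gives $t=2^d+1$ and the asymptotic formula for fixed $\lambda$. If $\lambda\geq d/2$, then the term with $k=\lfloor d/2\rfloor$ is at least $2^{k(d-k)}\geq2^{(d^2-1)/4}$. Finally, $\log_2t\leq d+2^{1-d}$ implies $(\log_2t)^2\leq d^2+3$, which yields the last inequality of the theorem.
\end{proof}

\begin{ex}
The ring $R_{10}$ has $4096$ elements, and each of its enumerators $\swe^{[\lambda]}$ has $1026$ variables. By Theorem~\ref{thm:main}, any finite family of monomial enumerators of $C$ that determines $\swe^{[2]}_{C^\perp}$ contains one with at least $N_2(R_{10})=1026+174251=175277$ variables.
\end{ex}

\section{Generalization to other partitions}\label{sec:general}

Theorem~\ref{thm:separation} uses no property of the partition except that $\{0\}$ is a block. We can therefore show that the general MacWilliams identity for partitions \cite{BGO,GL} also uses as few variables as possible.

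Let $\chi$ be a generating character of $R$, that is, an additive character whose kernel contains no nonzero ideal. Every finite Frobenius ring has one \cite{Wood99}. Let $\cQ$ be a partition of $R^\lambda$ that has $\{0\}$ as a block. For $\av\in R^\lambda$, put
\[
L_\av:=\sum_{Q\in\cQ}\Big(\sum_{\uv\in Q}\chi(\av\cdot\uv)\Big)x_Q\,.
\]
The \emph{dual partition} $\widehat\cQ$ consists of the fibres of $\av\mapsto L_\av$, and we write $L_P$ for the form belonging to a block $P\in\widehat\cQ$. The identity for partitions is
\begin{equation}\label{eq:partition}
W^\cQ_{C^\perp}=\frac1{|C|^\lambda}\,W_C^{\widehat\cQ}\big(L_P:P\in\widehat\cQ\big)\,.
\end{equation}
It follows by expanding the right-hand side, since for $\yv\in R^n$ the sum $\sum_{\cv\in C}\chi(\cv\cdot\yv)$ equals $|C|$ if $\yv\in C^\perp$ and vanishes otherwise.

\begin{theorem}\label{thm:partition}
Let $R$ be a finite commutative Frobenius ring, and let $\cQ$ be a partition of $R^\lambda$ that has $\{0\}$ as a block. Then Theorem~\ref{thm:main} holds with $\swe^{[\lambda]}$, $\cP_\lambda$ and $N_\lambda(R)$ replaced by $W^\cQ$, $\widehat\cQ$ and $|\widehat\cQ|$, respectively. In particular, for a partition $\cP$ of $R^\lambda$, the enumerator $W_C^\cP$ determines $W^\cQ_{C^\perp}$ if and only if $\sigma\cP$ refines $\widehat\cQ$ for some $\sigma\in\GL_\lambda(R)$.
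\end{theorem}

\begin{proof}
The value $L_\av(1,\dots,1)$ is $|R|^\lambda$ for $\av=0$ and is zero otherwise. Thus $\{0\}$ is a block of $\widehat\cQ$, and Theorem~\ref{thm:separation} applies to $\widehat\cQ$. The forms $L_P$ are pairwise distinct by definition, and $x_{\{0\}}$ has coefficient $1$ in each of them, so Lemma~\ref{lem:powers} applies as well. The proof of Theorem~\ref{thm:main} now goes through with (\ref{eq:partition}) in place of (\ref{eq:dual-swe}). The last assertion is part (ii) for the rule of $\cP$.
\end{proof}

Since $W_C^{\sigma\cP}=W_C^\cP$, it follows from (\ref{eq:partition}) that whenever $W_C^\cP$ determines $W^\cQ_{C^\perp}$ in this setting, it does so by a linear substitution followed by division by $|C|^\lambda$.

\begin{ex}
If $\cQ$ consists of singletons, then so does $\widehat\cQ$. The complete weight enumerator of $\lambda$-tuples of dual codewords therefore requires all $|R|^\lambda$ variables.

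For a case in which the number increases, take $R=\ZZ_6$, $\lambda=1$ and $\cQ=\{\{0\},\{1,2\},\{3,4,5\}\}$, a partition considered in \cite{GL}. With $\chi(a)=\exp(\pi ia/3)$, the coefficient of $x_{\{1,2\}}$ in $L_a$ for $a=0,1,\dots,5$ is
\[
2,\quad i\sqrt3,\quad-1,\quad0,\quad-1,\quad-i\sqrt3\,.
\]
For $a\neq0$, the three coefficients of $L_a$ sum to zero, so $\widehat\cQ=\{\{0\},\{1\},\{2,4\},\{3\},\{5\}\}$. Although $W^\cQ_{C^\perp}$ has only three variables, no finite family of monomial enumerators of $C$ in at most four variables determines it.
\end{ex}

\end{document}
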